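\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\lft}{\operatorname{left}}
\newcommand{\rgt}{\operatorname{right}}
\newcommand{\st}[1]{\mathsf{#1}}

\title{Average-Case Robustness Gaps between Register Automata and Narrow Continuous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Robustness Gaps between Register Automata and Networks}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Deterministic register automata (DRAs) have been proposed as surrogates for neural classifiers of numeric sequences, because their robustness can be verified exactly. One would hope that a network with a robust surrogate is robust too, or can be retrained to be so. We show that this can fail on almost half of all inputs. We give a DRA with five states and one register, and explicit distributions on sequences of length $n$, such that the DRA tolerates changes below $1$ in every letter of every sample, and a recurrent network with six units agrees with it on every sample. Yet any recurrent network with continuous updates needs $\Omega(n/\log n)$ units to be correct and robust at that radius on $51\%$ of the samples. For each fixed radius $\delta\le1$ there are such distributions requiring $\Omega(n^{1/\lfloor1/\delta\rfloor}/\log n)$ units, which is tight for them up to the logarithm. We also prove polynomial lower bounds on the number of real values that any continuous architecture, for instance a bidirectional one, must exchange between two parts of the sequence. For Manhattan distance and dynamic time warping we obtain a logarithmic bound. The bounds concern deterministic networks in exact real arithmetic and need no assumption on weights, precision, or Lipschitz constants. Our technical core is a waist inequality in the supremum norm, derived from Gromov's convex partition theorem.
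\end{abstract}

\section{Introduction}\label{sec:intro}

Prices, sensor readings, and other numeric sequences are routinely classified by neural networks. Since these networks are hard to analyse, a common strategy is to extract an automaton that behaves like the network and to analyse the automaton instead~\cite{WGY18}. For numeric data, a natural choice is a deterministic register automaton (DRA), which stores a few input values and compares later values with them.

Hong, Jiang, Lin, Markgraf, Parsert, and Tan~\cite{Hong25} developed this strategy for robustness. They decide exactly whether a DRA keeps its label on a neighbourhood of a sequence, and they embed this checker in a validation loop. An accepted DRA agrees with the network, and is robust, on most inputs from a reference distribution. As they point out, this does not certify the network, which may change its label at a neighbour where the DRA does not.

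This paper asks whether that gap can be closed. A particular network may of course be badly trained. The real question is whether the surrogate at least shows that robustness is within reach of the architecture: \emph{if a small network agrees with a small DRA on a distribution, and the DRA is robust there, is some network of comparable size robust on most of the distribution?}

There are reasons to expect so. A network can store real values just as a DRA does, and with unbounded precision one unit can encode a whole discrete input. It may also give up on a small fraction of awkward inputs. Nevertheless, the answer is no.

\begin{example}\label{eg:support}
A stream interleaves prices with readings of a trading signal. A rule maintains a support level. When the signal is on, the next price above the support level becomes the new level. When the signal is off, the rule raises an alarm if the price falls through the level. A reading close to the on/off threshold makes the stored level uncertain, but the alarm is unaffected as long as all candidate levels lead to the same verdict.
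\end{example}

At a doubtful reading, a DRA commits to one branch. A continuous network cannot always commit, since between an input that it treats as off and one that it treats as on there are inputs that leave it in between. It may try to carry several candidates along. We show that an adversary can defeat every such scheme. By moving each letter slightly, the adversary drives a small network into \emph{one fixed hidden state} on almost all inputs, so that the network forgets what it has read. The DRA is unaffected by the same perturbations.

\paragraph{Contributions.}
Let $\Aut_0$ be the DRA of Example~\ref{eg:support}, and fix a radius $\delta\in(0,1]$ and $\varepsilon\in(0,1/2)$. In each lower bound below we construct distributions on sequences of length $n$ such that $\Aut_0$ is $1$-robust at every sample and a six-unit network agrees with $\Aut_0$ on every sample. We then bound the size of any deterministic continuous classifier that is correct on the whole real $\delta$-neighbourhood of a $1/2+\varepsilon$ fraction of the samples. A constant classifier already achieves $1/2$.
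\begin{itemize}
\item \textbf{Recurrent networks.} Under the uniform ($L_\infty$) distance, they need $\Omega(n^{1/s}/\log n)$ units, where $s=\lfloor1/\delta\rfloor$ (Theorem~\ref{thm:main}(a)). For $\delta>1/2$, this is within a logarithm of storing the entire input.
\item \textbf{All architectures with a narrow cut.} Even when information flows in both directions, any number of times, $\Omega(n^{1/\lceil3s/2\rceil}/\log n)$ real values must cross one position of the sequence (Theorem~\ref{thm:main}(b)). For $\delta>1/2$, this is $\Omega(\sqrt n/\log n)$.
\item \textbf{Manhattan distance and DTW.} For these two costs from~\cite{Hong25}, $\Omega(\log n)$ values must cross, so no fixed size suffices (Theorem~\ref{thm:dtw}).
\item \textbf{Upper bounds.} The exponent $1/s$ is exact for our distributions. Moreover, for every DRA and every distribution over a finite alphabet on which it is $1$-robust, $M^{O(\delta)}$ values suffice at a prescribed position for small $\delta$, where $M$ counts the configurations reachable there (Sec.~\ref{sec:upper}). The exponents must therefore decay linearly with $\delta$ in bounds of the second kind.
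\end{itemize}

\noindent\textbf{Organisation.}
Sec.~\ref{sec:example} presents $\Aut_0$ and a first attack, and Sec.~\ref{sec:prelim} fixes the models. Sec.~\ref{sec:waist} proves the waist inequality, from which Sec.~\ref{sec:lower} derives the lower bounds. Sec.~\ref{sec:upper} gives the upper bounds. Sec.~\ref{sec:related} covers related work and limitations.

\section{Motivating Example}\label{sec:example}

Table~\ref{tab:dra} defines $\Aut_0$. Negative letters are signals, which are on when they exceed $-2$. The other letters are prices. The register $r$ holds the support level.

\begin{table}[t]
\caption{The DRA $\Aut_0$ on a letter $x$. It starts in $\st{idle}$ with $r=0$, and $\st{alarm}$ is its only accepting state. In all unlisted cases the configuration is unchanged.}\label{tab:dra}
\centering
\setlength{\tabcolsep}{8pt}
\begin{tabular}{llll}
\toprule
From & Guard & Update & To\\
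\midrule
any state but $\st{alarm}$ & $x\le-2$ & & $\st{idle}$\\
any state but $\st{alarm}$ & $-2<x<0$ & & $\st{armed}$\\
$\st{armed}$ & $x\ge0,\ x>r$ & $r:=x$ & $\st{hold}$\\
$\st{idle}$ & $x\ge0,\ x>r$ & & $\st{above}$\\
$\st{above}$ & $x\ge0,\ x<r$ & & $\st{alarm}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Robustness.}
Consider the following sequence, bracketed for readability:
\[
v=(-1,6)\,(-2,12)\,(-3,18)\ \ (-3,8,4)\,(-3,14,10)\,(-1,20,16).
\]
Move every letter by less than $1$. The first signal stays on and the third stays off, while the second can go either way. After three blocks, $r$ is thus near $6$ or near $12$. In the first case the fall from $8$ to $4$ raises the alarm, and in the second the fall from $14$ to $10$ does. So $\Aut_0$ accepts the whole neighbourhood of $v$.

\paragraph{Imitation.}
Replace each comparison of $\Aut_0$ by a ramp of width $1/2$. The resulting network is exact on all sequences of half-integers (Lemma~\ref{lem:exact}). Now change the second signal of $v$ to $-7/4$. The gate opens halfway, the network stores $(6+12)/2=9$, and it rejects. A network that keeps both $6$ and $12$, with weights, survives this attack. Our distributions contain many doubtful signals for each certain one, and we must rule out every possible way of encoding the candidates.

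\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Register automata.}
We use the DRAs of~\cite{Hong25}. A $k$-DRA has a finite state set $Q$ and $k$ registers, initially $0$. Guards compare registers, rational constants, and the current letter. Updates copy such values into registers. We assume that exactly one transition is enabled at each step, and we allow real letters. The label $\Aut(v)$ is $1$ if $\Aut$ accepts $v$, and $0$ otherwise.

\smallskip\noindent\textbf{Robustness.}
The uniform distance $D_\infty$ and the Manhattan distance $D_1$ are the maximum and the sum of $|v_i-w_i|$, and are infinite if the lengths differ. An \emph{alignment} of $v$ and $w$ is a sequence of index pairs from $(1,1)$ to $(|v|,|w|)$ in which each step increments one or both indices. Dynamic time warping $D_{\rm dtw}$ and the Fr\'echet distance $D_{\rm F}$ minimise, over alignments, the sum and the maximum of $|v_i-w_j|$ over the aligned pairs. Thus
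\[
D_{\rm F}\le D_\infty\le D_1,\qquad D_{\rm F}\le D_{\rm dtw}\le D_1 .
\]
A DRA is \emph{$\delta$-robust at $v$} under $D$ if $\Aut(w)=\Aut(v)$ whenever $D(v,w)<\delta$. Given $\Aut$ and a distribution $\cD$ on $\R^n$, the \emph{$\delta$-robust accuracy} of a classifier $\nn\colon\R^n\to\{0,1\}$ under $D$ is
\[
\Pr_{v\sim\cD}\bigl[\nn(w)=\Aut(v)\text{ for all }w\in\R^n\text{ with }D(v,w)<\delta\bigr].
\]
Restricting $w$ to length $n$ only makes our lower bounds stronger.

\smallskip\noindent\textbf{Recurrent networks.}
A \emph{recurrent network with $d$ units} has an initial state $h_0\in\R^d$ and continuous maps $F_t\colon\R^d\times\R\to\R^d$. It computes $h_t=F_t(h_{t-1},w_t)$, and its label is an arbitrary function of $h_n$. This includes ReLU networks, LSTMs, GRUs, and state-space models, with $d$ the total state size of all layers.

\begin{lemma}[Accuracy is cheap]\label{lem:exact}
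Let $\gamma>0$ and let $\Aut$ be a $k$-DRA with constants in $\gamma\Z$. Some recurrent network with $|Q|+k$ units, built from ReLUs, sums, and products, agrees with $\Aut$ on all sequences over $\gamma\Z$.
\end{lemma}
\begin{proof}
Store the registers and the indicator vector of the state. On $\gamma\Z$, the indicator of $x>y$ equals the ramp $\min\{1,\max\{0,(x-y)/\gamma\}\}$. The indicator that a transition fires is therefore a polynomial in ramps and state indicators. The next hidden state is the sum, over all transitions, of this indicator times the encoding of the successor configuration.\qed
\end{proof}

\smallskip\noindent\textbf{Width.}
Cut a sequence of length $n$ after position $n_0$, writing it as $uv$. A classifier has \emph{width $d$ at $n_0$} if its label is a function of a continuous map $\tau\colon\R^{n_0}\times\R^{n-n_0}\to\R^d$ such that
\[
\tau(u,v)=\tau(u',v')\quad\Longrightarrow\quad\tau(u,v')=\tau(u,v).
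\]
Equivalently, each fibre $\tau^{-1}(\xi)$ is a product set. This is the rectangle property from communication complexity~\cite{KN97}. A recurrent network with $d$ units has width $2d$ at every position, by taking $\tau=(h_{n_0},h_n)$.

More generally, take an acyclic computation graph with continuous real-valued nodes, whose label is a function of one output node. Divide the nodes into a left part containing $u$ and a right part containing $v$. Let $\tau$ list the output and the values of all nodes with an outgoing edge to the other part. Suppose $\tau(u,v)=\tau(u',v')$. By induction along the graph, on input $(u,v')$ each left node takes its value from $(u,v)$ and each right node its value from $(u',v')$. So $\tau$ has the required property. With $L$ layers of hidden size $h$, the width is $O(Lh)$ for bidirectional recurrent networks, $O(Lh\ell)$ for convolutions or local attention of span $\ell$, and $O(Lh^2)$ for linear attention. Final pooling by sums, maxima, or one attention query adds $O(h)$.

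\section{A Waist Inequality in the Supremum Norm}\label{sec:waist}

Let $\rho>1$. A random variable $X$ with support $\{0,\dots,K\}$ is \emph{$\rho$-steep} if, for every $0<i<K$,
\[
\Pr[X\le i]\ge\rho\Pr[X<i]\qquad\text{or}\qquad\Pr[X\ge i]\ge\rho\Pr[X>i].
\]
This section proves the following theorem. Throughout, $d\ge1$.

\begin{theorem}\label{thm:waist}
Let $\varepsilon\in(0,1)$, and let $X=(X_1,\dots,X_N)$ have independent $\rho$-steep coordinates, where
\[
\rho\ge25\,(d/\varepsilon)\log_2(6N/\varepsilon).
\]
For every continuous $f\colon\R^N\to\R^d$ there is $\xi\in\R^d$ such that, with probability at least $1-\varepsilon$, some $x\in f^{-1}(\xi)$ satisfies $\|x-X\|_\infty\le1/2$.
\end{theorem}

The linear dependence on $d$ is necessary. If $K=2$, $\Pr[X_j=0]=1/2$, and $\Pr[X_j=2]=1/(2\rho)$, then a fibre of the projection onto $d$ coordinates is this close to $X$ with probability at most $(1-1/(2\rho))^d$.

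Our proof has three steps. We cut the unit cube into almost flat convex pieces whose centroids lie in one fibre. We show that a typical point of a piece is \emph{multiplicatively} close to the centroid in every coordinate. Finally, steepness turns a bounded ratio into a distance of $1/2$. The first step uses Gromov's convex partition theorem~\cite{Gromov03}, in the form given by Klartag.

\begin{lemma}[{\cite[Theorem 3.1 and Proposition 3.2]{Klartag17}}]\label{lem:partition}
Let $1\le m<N$ and $\eta>0$. Let $I$ map closed convex subsets of $[0,1]^N$ to $\R^m$, continuously with respect to the volume of the symmetric difference. Then $[0,1]^N$ can be partitioned, up to null sets, into finitely many closed convex sets with the same value of $I$, such that each part of positive volume lies within Euclidean distance $\eta$ of an $m$-dimensional affine subspace.
\end{lemma}

Klartag partitions $\R^N$ into intersections $H$ of half-spaces. The version above follows by applying his result to $I(H\cap[0,1]^N)$, which depends continuously on the half-spaces by dominated convergence.

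\begin{lemma}[Multiplicative waist]\label{lem:mult}
Let $f\colon[0,1]^N\to\R^d$ be continuous and $\varepsilon\in(0,1)$. Put $\kappa=12d/\varepsilon$ and $\lambda=2\log_2(6N/\varepsilon)$, and let $U$ be uniform in $[0,1]^N$. There is $\xi$ such that, with probability at least $1-\varepsilon$, some $z\in f^{-1}(\xi)$ satisfies, for all $j$,
\begin{equation}\label{eq:mult}
U_j/\lambda\le z_j\le\kappa U_j,\qquad(1-U_j)/\lambda\le1-z_j\le\kappa(1-U_j).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Partition.} Let $\eta=\varepsilon/(24N)$ and $m=\min\{d+1,N\}$. Write $z_P$ for the centroid of $P$. If $m<N$, apply Lemma~\ref{lem:partition} to
\[
I(P)=\bigl(\vol P,\ \vol P\cdot f(z_P)\bigr),
\]
with $I(P)=0$ when $\vol P=0$. This map is continuous because $f$ is continuous and bounded. The parts have equal, hence positive, volume, so $f$ takes one value $\xi$ at all their centroids. If $m=N$, use the cube itself as the only part.

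Condition on $U$ lying in a part $P$, and let $z=z_P$. We use twice that marginals of log-concave densities are log-concave~\cite{Prekopa73}.

\smallskip\noindent\emph{Lower bounds in~\eqref{eq:mult}.} The function $G(t)=\Pr[U_j>t]$ is log-concave with $G(0)=1$. Markov's inequality gives $G(2z_j)\le1/2$. Since $\lambda\ge2$, log-concavity gives $G(\lambda z_j)\le2^{-\lambda/2}=\varepsilon/(6N)$. The same argument applies to $1-U_j$. So all $2N$ lower bounds hold, except with probability $\varepsilon/3$.

\smallskip\noindent\emph{Upper bounds in~\eqref{eq:mult}.} The part $P$ lies within $\eta$ of a translate of an $m$-dimensional linear subspace. Let $\Pi$ be the orthogonal projection onto that subspace, so that
\begin{equation}\label{eq:flat}
\|(x-z)-\Pi(x-z)\|_2\le2\eta\qquad\text{for all }x\in P.
\end{equation}
The vector $Y=\Pi(U-z)$ has mean $0$ and a log-concave density $g$ supported on $W=\Pi(P-z)$. Let $\alpha=\varepsilon/(6d)$. By a change of variables and log-concavity,
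\[
\Pr[Y\in(1-\alpha)W]=(1-\alpha)^m\!\int_W g((1-\alpha)y)\,dy\ \ge\ (1-\alpha)^m\,g(0)^\alpha\,\E\bigl[g(Y)^{-\alpha}\bigr].
\]
The function $g^{-\alpha}$ is convex, so Jensen's inequality gives $\E[g(Y)^{-\alpha}]\ge g(0)^{-\alpha}$. As $m\le2d$, the probability is at least $(1-\alpha)^m\ge1-\varepsilon/3$.

On this event, $Y=(1-\alpha)\Pi(x-z)$ for some $x\in P$. By~\eqref{eq:flat}, $U$ is within $4\eta$ of $\alpha z+(1-\alpha)x$. Since $x$ lies in the cube, for all $j$ at once,
\[
U_j\ge\alpha z_j-4\eta,\qquad 1-U_j\ge\alpha(1-z_j)-4\eta .
\]
Now remove the conditioning. Except with probability $8\eta N=\varepsilon/3$, every $U_j$ lies in $[4\eta,1-4\eta]$. Then $\alpha z_j\le2U_j$ and $\alpha(1-z_j)\le2(1-U_j)$. These are the upper bounds, since $\kappa=2/\alpha$. The three failure probabilities sum to $\varepsilon$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:waist}]
Take $\kappa,\lambda,U$ as in Lemma~\ref{lem:mult}, so that $\rho>\kappa\lambda$. Define the increasing functions
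\[
\lo(t)=\max\{t/\lambda,\ 1-\kappa(1-t)\},\qquad\hi(t)=\min\{\kappa t,\ 1-(1-t)/\lambda\}.
\]
On $[0,1]$ they satisfy $\lo(t)\le t\le\hi(t)$, and~\eqref{eq:mult} says that $\lo(U_j)\le z_j\le\hi(U_j)$.

Fix $j$ and put $t_i=\Pr[X_j<i]$ for $1\le i\le K$. We realise $X_j$ as the number of $i$ with $t_i<U_j$. By steepness, for $0<i<K$ we have $t_{i+1}\ge\rho t_i$ or $1-t_i\ge\rho(1-t_{i+1})$. In the first case $\kappa t_i<t_{i+1}/\lambda$. In the second, $1-(1-t_i)/\lambda<1-\kappa(1-t_{i+1})$. Either way, $\hi(t_i)<\lo(t_{i+1})$. Hence there is a continuous non-decreasing map $\psi_j\colon[0,1]\to[\frac12,K-\frac12]$ that equals $i-\frac12$ on $[\lo(t_i),\hi(t_i)]$ for each $i$.

Suppose $X_j=i$ and~\eqref{eq:mult} holds. If $i\ge1$, then $z_j\ge\lo(t_i)$, so $\psi_j(z_j)\ge i-\frac12$. If $i<K$, then $z_j\le\hi(t_{i+1})$, so $\psi_j(z_j)\le i+\frac12$. In the excluded cases these inequalities follow from the range of $\psi_j$. It remains to apply Lemma~\ref{lem:mult} to $z\mapsto f(\psi_1(z_1),\dots,\psi_N(z_N))$ and to take $x_j=\psi_j(z_j)$.\qed
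\end{proof}

\section{Lower Bounds for Robust Networks}\label{sec:lower}

In this section, robust accuracy always refers to the labels of $\Aut_0$.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1]$ and $\varepsilon\in(0,1/2)$, and let $s=\lfloor1/\delta\rfloor$. There is $c>0$ such that, for every sufficiently large $n$ divisible by $5$, there are distributions $\cD^{\rm rec}_n$ and $\cD^{\rm cut}_n$ on $(\frac1{s+1}\Z)^n$ with the following properties. The DRA $\Aut_0$ is $1$-robust at every sample under $D_{\rm F}$, hence under $D_\infty$. Under $D_\infty$, the $\delta$-robust accuracy is at most $1/2+\varepsilon$
\begin{itemize}
\item[(a)] on $\cD^{\rm rec}_n$, for every recurrent network with at most $c\,n^{1/s}/\log n$ units;
\item[(b)] on $\cD^{\rm cut}_n$, for every classifier of width at most $c\,n^{1/\lceil3s/2\rceil}/\log n$ at position $2n/5$.
\end{itemize}
\end{theorem}

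By Lemma~\ref{lem:exact}, six units suffice to classify all these samples correctly. The proof uses two further lemmas. One describes $\Aut_0$ on perturbed inputs, and the other transfers a fibre from independent halves to correlated ones.

\subsection{Uniform Distance}

A \emph{block} is a signal in $[-3,-1]$ followed by one or more distinct positive even prices. Let $v$ be a concatenation of blocks. A \emph{noisy copy} of $v$ replaces each letter by a non-empty run of letters at distance less than $1$ from it. Every $w$ with $D_{\rm F}(v,w)<1$ is a noisy copy: consecutive letters of $v$ differ by at least $2$, so no letter of $w$ is aligned with two of them.

In a noisy copy, signals stay negative and prices stay positive. We call a block \emph{on} if the last letter of its signal run exceeds $-2$, and \emph{off} otherwise. Unless it has already accepted, $\Aut_0$ starts reading the prices of an on block in $\st{armed}$, and those of an off block in $\st{idle}$. A block with signal $-1$ is always on, and a block with signal $-3$ is always off.

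Let $N=n/5$, $K=s+1$, and $\sigma(t)=-3+2t/K$. For $x,y\in\R^N$ define
\begin{align*}
\lft(x)&=(\sigma(x_1),6)\,(\sigma(x_2),12)\cdots(\sigma(x_N),6N),\\
\rgt(y)&=(\sigma(y_1),8,4)\,(\sigma(y_2),14,10)\cdots(\sigma(y_N),6N+2,6N-2).
\end{align*}

\begin{lemma}\label{lem:run}
Let $x,y\in[0,K]^N$. Take a noisy copy of $\lft(x)\rgt(y)$ in which some left block is on, and let $a$ be the index of the last such block. Then $\Aut_0$ accepts iff the $a$-th right block is off.
\end{lemma}
\begin{proof}
On entering left block $j$, we have $r<6j-5$, while its prices exceed $6j-1$. So the left part raises no alarm and ends with $|r-6a|<1$. In right blocks $j<a$, all prices are below $r$, so there is no alarm and no update. In right block $a$, the first run of prices is above $r$ and the second is below $r$. If this block is off, $\Aut_0$ accepts. If it is on, $\Aut_0$ stores a value below $6a+3$ and moves to $\st{hold}$. By induction it then enters each right block $j>a$ with $r<6j-3$. All prices of that block exceed $6j-3$, so no alarm follows.\qed
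\end{proof}

\begin{lemma}[Cut and paste]\label{lem:paste}
Let $\tau$ witness the width of a classifier $\nn$. Let $b$ be a uniform bit, and let $u,v$ be random left and right parts such that the law of $u$ given $b$, and the law of $v$ given $b$, do not depend on $b$. Let $\tilde u,\tilde v$ be independent with these laws. Fix $D\in\{D_\infty,D_1\}$ and $t>0$, and call two pairs close if both components are within distance $t$. If $(\tilde u,\tilde v)$ is close to a point of a fixed non-empty fibre $\tau^{-1}(\xi)$ with probability at least $1-\varepsilon$, then with probability at least $1/2-\varepsilon$ the pair $(u,v)$ is close to a pair whose label under $\nn$ is not $b$.
\end{lemma}
\begin{proof}
The fibre is a product $A\times B$ on which $\nn$ has a constant label $b_0$. Each of the events ``$\tilde u$ is within $t$ of a point of $A$'' and ``$\tilde v$ is within $t$ of a point of $B$'' has probability at least $1-\varepsilon$. Each depends on one marginal only. Given $b\ne b_0$, a union bound therefore shows that $(u,v)$ is close to a point of $A\times B$ with probability at least $1-2\varepsilon$.\qed
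\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{The distributions.} Put $q=s$ in case (a) and $q=s+\lfloor K/2\rfloor=\lceil3s/2\rceil$ in case (b). Define $\rho$ by
\[
N=(K+1)\ln(2/\varepsilon)\,\rho^{\,q}.
\]
Then $\rho=\Theta(n^{1/q})$, and $\rho>1$ for large $n$. We choose a law $\pi$ on $\{0,\dots,K\}$ with $\pi(0)=\pi(K)=p$. In case (a), $\pi$ is uniform on $\{0,K\}$. In case (b), $\pi(i)=p\,\rho^{\min\{i,K-i\}}$, where $p$ is the normalising factor. In both cases $1/p\le(K+1)\rho^{\,q-s}$. Consider this experiment.
\begin{enumerate}
\item Draw a uniform bit $b$ and $y_1,\dots,y_N\sim\pi$, all independently.
\item Let $S=\{j:y_j=0\}$ if $b=1$, and $S=\{j:y_j=K\}$ if $b=0$.
\item For $j\notin S$, put $x_j=0$. For $j\in S$, independently draw $x_j\in\{1,\dots,K\}$ with $\Pr[x_j\ge i]=\rho^{1-i}$.
\end{enumerate}
Let $\mathcal G$ be the event that $x_j=K$ for some $j$. The required distribution is that of $\lft(x)\rgt(y)$ given $\mathcal G$.

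Given either value of $b$, the $x_j$ are independent with $\Pr[x_j\ge i]=p\rho^{1-i}$ for $1\le i\le K$. So they are $\rho$-steep, and $\mathcal G$ fails with probability at most $\exp(-Np\rho^{-s})\le\varepsilon/2$. In case (b) the $y_j$ are $\rho$-steep as well. Indeed, for $0<i\le K/2$,
\[
\Pr[y_j\le i]=p(1+\rho+\dots+\rho^i)\ge\rho\Pr[y_j<i],
\]
and the remaining $i$ are symmetric.

\smallskip\noindent\emph{The automaton is robust.} Assume $\mathcal G$ and take any noisy copy of the sample. A left block with $x_j=K$ is on, and every left block with $j\notin S$ is off. So the index $a$ of Lemma~\ref{lem:run} exists and lies in $S$. The $a$-th right block has signal $-3$ if $b=1$ and signal $-1$ if $b=0$. Hence $\Aut_0$ gives the copy the label $b$.

\smallskip\noindent\emph{The attack.} Conditioning on $\mathcal G$ changes probabilities by at most $\varepsilon/2$. It therefore suffices to show that, in the unconditioned experiment, the sample has a $\delta$-neighbour not labelled $b$ with probability at least $1/2-\varepsilon/2$. Changing each $x_j$ and $y_j$ by at most $1/2$ changes each letter by at most $1/K<\delta$. Choose $c$ so that the number of units, or the width, is at most
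\[
\frac{\varepsilon\rho}{50\log_2(24N/\varepsilon)} .
\]
Then Theorem~\ref{thm:waist} applies with error $\varepsilon/2$ to up to $2N$ variables.

In case (a), apply it to the map sending $x$ to the hidden state after $\lft(x)$. With probability at least $1-\varepsilon/2$, a permitted change of the left part leads to one fixed state $\xi$. Started from $\xi$, the network returns a label that depends only on $y$. Since $y$ is independent of $b$, this label differs from $b$ with probability $1/2$. Both events hold with probability at least $1/2-\varepsilon/2$.

In case (b), apply it to $(x,y)\mapsto\tau(\lft(x),\rgt(y))$, using independent copies of $x$ and $y$. This gives the hypothesis of Lemma~\ref{lem:paste} with $D=D_\infty$, $t=1/K$, and error $\varepsilon/2$. Its conclusion is what we need.\qed
\end{proof}

By Lemma~\ref{lem:run}, the automaton only needs to carry the index $a$ across the cut, which takes $O(\log n)$ bits even on perturbed inputs. The bounds therefore come from continuity, and no counting argument could give them.

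\subsection{Manhattan Distance and Dynamic Time Warping}

For these costs, all letters share one perturbation budget. We use the same DRA with a different distribution, together with Gromov's Gaussian waist theorem~\cite{Gromov03} (see \cite[Theorem~1.1]{Klartag17}). It states that for $1\le d\le N$, every continuous $f\colon\R^N\to\R^d$ has a fibre whose Euclidean $R$-neighbourhood has standard Gaussian measure at least that of the centred ball of radius $R$ in $\R^d$, for all $R>0$.

\begin{theorem}\label{thm:dtw}
Fix $\delta\in(0,1]$ and $\varepsilon\in(0,1/2)$. There is $c>0$ such that for every $m\ge2$ there are a length $n=\Theta(4^m)$, a position $n_0$, and a distribution on $(\frac1m\Z)^n$ with the following properties, under both $D_1$ and $D_{\rm dtw}$. The DRA $\Aut_0$ is $1$-robust at every sample. Every classifier of width $d\le cm$ at $n_0$ has $\delta$-robust accuracy at most $1/2+\varepsilon$.
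\end{theorem}
\begin{proof}
It suffices to prove robustness under $D_{\rm dtw}$ and to attack under $D_1$.

\smallskip\noindent\emph{The distribution.} Let $T$ be the set of $2m$-bit numbers whose two halves differ in fewer than $m/2$ places. For $x\in[-1,1]^{2m}$, the sequence $V(x)$ consists of
\begin{itemize}
\item the initial block $(-1,6)$;
\item for $i=1,\dots,2m$, a block $i$ with signal $-2+2x_i/m$ and prices $6(j+1)$, where $j$ runs in increasing order over the positive odd multiples of $2^{2m-i}$ below $4^m$;
\item for each $j\in T$, the block $(-3,\ 6(j+1)+2,\ 6(j+1)-2)$.
\end{itemize}
Its length is $\Theta(4^m)$. Let $n_0$ be the end of block $m$. Draw a uniform bit $b$ and a uniform $y\in\{-1,1\}^m$. The sample is $V(y,y)$ if $b=1$, and $V(y,-y)$ if $b=0$.

\smallskip\noindent\emph{The automaton is robust.} On a noisy copy, we claim that $\Aut_0$ enters block $i$ with $|r-6(a+1)|<1$, where $a$ is the sum of $2^{2m-i'}$ over the on blocks $1\le i'<i$. This holds for $i=1$. In general $a$ is an even multiple of $2^{2m-i}$, so the prices of block $i$ that are below $r$ precede those above $r$. An off block thus causes no alarm and no update, and an on block adds $2^{2m-i}$ to $a$. This proves the claim, also after block $2m$. The final blocks are off and raise the alarm iff $a\in T$.

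Switching one of the blocks $1,\dots,2m$ between on and off costs at least $2/m$. A cost below $1$ therefore changes fewer than $m/2$ bits of $a$. In the sample, the halves of $a$ differ in no place if $b=1$ and in all $m$ places if $b=0$. So the label remains $b$.

\smallskip\noindent\emph{The attack.} Let $\theta=\varepsilon\delta/256$ and $c=\varepsilon\delta\theta^2/64$. Let $\varphi(z)$ clip each coordinate of $z/\theta$ to $[-1,1]$, and let $g$ be a standard Gaussian vector in $\R^{2m}$. Apply Gromov's theorem to $z\mapsto\tau(V(\varphi(z)))$ with $R^2=2d/\varepsilon$. By Markov's inequality, with probability at least $1-\varepsilon/2$, some $z$ in a fixed fibre has $\|z-g\|_2^2\le2d/\varepsilon$. Then at most $2d/(\varepsilon\theta^2)$ coordinates have $|z_i-g_i|>\theta$. Also $\Pr[|g_i|<2\theta]\le2\theta$, so with probability at least $1-\varepsilon/2$, at most $8m\theta/\varepsilon$ coordinates have $|g_i|<2\theta$.

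In all other coordinates, $\varphi(z)$ equals $\operatorname{sign}g$. Each exceptional coordinate changes one signal by at most $4/m$. So with probability at least $1-\varepsilon$,
\[
D_1\bigl(V(\operatorname{sign}g),V(\varphi(z))\bigr)\le\frac{8d}{\varepsilon\theta^2m}+\frac{32\theta}{\varepsilon}\le\frac\delta4 .
\]
The two halves of $\operatorname{sign}g$ are independent and uniform. Lemma~\ref{lem:paste} with $t=\delta/4$ now gives, with probability at least $1/2-\varepsilon$, a wrongly labelled sequence at distance at most $\delta/2$ from the sample.\qed
\end{proof}

\begin{remark}
Run the validation phase of~\cite{Hong25} on the distribution of Theorem~\ref{thm:dtw}, with $\Aut_0$ as the candidate and the network of Lemma~\ref{lem:exact} as the black box. It sees no disagreement and no label-flipping neighbour of $\Aut_0$, so it accepts with certainty. Yet for large $m$, that network fails to be robustly correct on almost half of the inputs, and so does every other recurrent network of its size.
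\end{remark}

\begin{remark}
Our witnesses are real sequences. If a label is the sign of a continuous score, then by density the score has no positive margin over the rational points of the neighbourhood either.
\end{remark}

\section{Upper Bounds}\label{sec:upper}

The exponents in Theorem~\ref{thm:main} shrink with $\delta$. We show that this reflects the problem. Both constructions use the \emph{moments} $\sum_jw_jj^{\,i}$, for $0\le i<2m$, of a vector $w$. They determine $w$ among vectors with at most $m$ non-zero entries, because any $2m$ columns of the corresponding Vandermonde matrix are independent.

\begin{proposition}\label{prop:tight}
For fixed $\delta$ and $\varepsilon$, some recurrent network with $O(n^{1/s})$ units has $\delta$-robust accuracy at least $1-\varepsilon$ on $\cD^{\rm rec}_n$ under $D_\infty$.
\end{proposition}
\begin{proof}
Write the perturbed left signals as $\sigma(x'_j)$. Then $|x'_j-x_j|<\delta K/2\le1$. Put $w_j=\max\{0,x'_j-(K-1)\}$. The vector $w$ is non-zero by $\mathcal G$, and it is supported in $\{j:x_j\ge K-1\}\subseteq S$. This set has expected size $O(N\rho^{1-s})=O(\rho)$. By Markov's inequality, its size is at most some $m=O(\rho)$ with probability at least $1-\varepsilon$.

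On the left part, the network accumulates the $2m$ moments of $w$. The vectors in $[0,2]^N$ with at most $m$ non-zero entries form a compact set, so on this set each $w_j$ is a continuous function of the moments. Extend these functions to $\R^{2m}$ by Tietze's theorem. On the right part, one more unit accumulates $\sum_jw_j(-2-t_j)$, where $t_j$ is the $j$-th perturbed right signal. For $j\in S$, the factor $-2-t_j$ is positive if $b=1$ and negative if $b=0$. The sign of the sum thus gives $b$.\qed
\end{proof}

At a single cut, a similar bound holds for all automata and distributions. We use the exponential shifts of Miller, Peng, and Xu~\cite{MPX13}, with the count of near-maximal shifts used in~\cite{MPVX15}.

\begin{theorem}\label{thm:upper}
Let $\Sigma\subset\R$ be finite, and let a DRA $\Aut$ be $1$-robust under $D_\infty$ at every sample of a distribution on $\Sigma^n$. Fix a position $n_0$, and let $M$ be the number of configurations that $\Aut$ reaches on $\Sigma^{n_0}$. For $0<\delta<1/3$ and $\varepsilon\in(0,1)$, some classifier of width
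\[
O\bigl(\varepsilon^{-1}(2M/\varepsilon)^{3\delta/(1-3\delta)}\bigr)
\]
at $n_0$ has $\delta$-robust accuracy at least $1-\varepsilon$ under $D_\infty$.
\end{theorem}
\begin{proof}
\emph{Weights.} Number the configurations $1,\dots,M$. For $u\in\R^{n_0}$, let $\Delta_j(u)$ be the uniform distance from $u$ to the nearest sequence in $\Sigma^{n_0}$ that reaches $j$. Draw independent exponential variables $E_j$ of rate $\beta=\ln(2M/\varepsilon)/(1-3\delta)$, and put
\[
\chi_j(u)=E_j-\Delta_j(u),\qquad w_j(u)=\max\{0,\ \chi_j(u)-\max\nolimits_i\chi_i(u)+\delta\}.
\]
The vector $w(u)$ is continuous in $u$ and never zero. Each $\chi_j$ is $1$-Lipschitz, so if $D_\infty(u,u')\le\delta$, then $w(u')$ is supported in
\[
J(u)=\{j:\chi_j(u)>\max\nolimits_i\chi_i(u)-3\delta\}.
\]

\smallskip\noindent\emph{Good samples.} Fix a sample $uv$. For all real $t$ we have $\Pr[E_j>t-3\delta]\le e^{3\beta\delta}\Pr[E_j>t]$. Conditioning on the other shifts shows that $\Pr[j\in J(u)]$ is at most $e^{3\beta\delta}$ times the probability that $j$ is the unique maximiser. Hence $\E|J(u)|\le e^{3\beta\delta}$. Except with probability $\varepsilon/2$, we have $|J(u)|\le m:=\lceil2e^{3\beta\delta}/\varepsilon\rceil$.

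The configuration reached by $u$ shows that $\max_i\chi_i(u)\ge0$. So $\Delta_j(u)<E_j+3\delta$ for $j\in J(u)$. Except with probability $\varepsilon/2$, all $E_j\le1-3\delta$, and then $\Delta_j(u)<1$ for all $j\in J(u)$. Call the sample \emph{good} if this holds and $|J(u)|\le m$. By averaging, we can fix the shifts so that good samples have probability at least $1-\varepsilon$.

\smallskip\noindent\emph{The classifier.} Let $\mu(u)$ list the $2m$ moments of $w(u)$. Let $u'v'$ be within distance $\delta$ of a good sample $uv$, and take any $j$ with $w_j(u')>0$. Some $u''$ with $D_\infty(u,u'')<1$ reaches $j$. By robustness, running $\Aut$ from $j$ on $v'$ gives the label $\Aut(u''v')=\Aut(uv)$. Thus the pair $(\mu(u'),v')$ determines this label.

The pairs arising in this way from the two labels form disjoint compact sets $Z_0$ and $Z_1$. Choose a continuous $g$ equal to $0$ on $Z_0$ and to $1$ on $Z_1$. The map $\tau(u,v)=(\mu(u),g(\mu(u),v))$ has product fibres. Accepting when its last coordinate exceeds $1/2$ gives a classifier of width $2m+1$.\qed
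\end{proof}

For $\Aut_0$ and an alphabet of size $O(n)$, we have $M=O(n)$. Theorems~\ref{thm:main}(b) and~\ref{thm:upper} thus show that, for fixed $\delta\le1/4$, the width required at one cut by the hardest such distribution is $n^{\Theta(\delta)}$.

\section{Related Work and Conclusion}\label{sec:related}

Our question comes from Hong et al.~\cite{Hong25}, whose guarantees concern the surrogate and are not contradicted here. That continuous devices cannot always resolve a borderline input is Marino's metastability theorem~\cite{Marino81}, and tolerating such inputs can make Boolean circuits exponentially larger~\cite{IKLLMS19}. Lower bounds on real-valued messages go back to Abelson~\cite{Abelson80}. Borsuk--Ulam arguments bound the dimension of continuous encodings in approximation theory~\cite{DHM89} and in networks on sets~\cite{Wagstaff22}. These results concern worst-case inputs. A statistical validation procedure tolerates rare failures, so our question calls for a bound that holds on a constant fraction of the samples.

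Concentration of measure yields adversarial examples for all classifiers with non-negligible error or with balanced classes~\cite{FFF18,MDM19}. On our distributions, by contrast, a perfectly robust classifier exists. Robustness is also known to require more parameters than accuracy in several settings~\cite{Nakkiran19,BS21,LJZHW22}. In our setting the robust classifier is one fixed small automaton, and the network may compute arbitrary continuous functions on either side of the cut.

The partition method is due to Gromov~\cite{Gromov03}. Klartag~\cite{Klartag17} and Akopyan and Karasev~\cite{AK17} used it to prove waist inequalities for log-concave measures in general norms. The homothety estimate in Lemma~\ref{lem:mult} is a centroid version of the one in~\cite[Sec.~5]{AK17}. For a fixed relative radius, their bounds decay exponentially in $d$. Our step is to read that estimate as a bound on coordinate ratios and to combine it with a tail bound and steepness. This gives probability close to $1$ at distance $1/2$, for $d$ almost as large as $\rho$.

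In summary, a DRA can agree perfectly with a small network, and be robust at every sample, while no narrow continuous network does noticeably better under attack than a constant. In such cases the extracted automaton is a more robust classifier than any network of the size that it explains.

Some limitations remain. Our distributions are constructed for the purpose, and we make no claim about natural data. The bounds do not cover hard gates, floating-point rounding, or private randomness, and they are vacuous for deep transformers with full attention, whose width can be linear in $n$. We do not treat Hamming or edit distance. Three questions are open: whether the bound for Manhattan distance and DTW can be made polynomial, whether $\sqrt n$ in Theorem~\ref{thm:main}(b) can be raised to nearly $n$, and whether Theorem~\ref{thm:upper} can be achieved at all cuts at once by a recurrent network.

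\end{document}
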